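# On the Cost of Examples for Concepts with Counting and Inverse Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite characterisation of a description logic concept is a finite set of labelled examples that determines it up to equivalence. Ten Cate, Koudijs and Ozaki showed that $\mathcal{EL}$ with qualified at-least restrictions has finite characterisations, polynomial-time subsumption and polynomial-time computable frontiers. They asked whether finite characterisations survive the addition of inverse roles. We determine how far each of the three results extends, in the absence of an ontology. With inverse roles, concepts of size $O(n)$ over a fixed signature can require $2^{2^n}$ positive and $2^{2^n}$ negative examples. Doubly exponential size always suffices, and without inverse roles singly exponential size suffices. With inverse roles, subsumption also becomes PSpace-complete, although the language has no negation, disjunction or universal quantification, and there is a concept of role depth three with no finite frontier.

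## 1 Introduction

One way to explain a concept is to show some of its instances and non-instances. If no other concept of the language agrees with them, up to equivalence, they form a *finite characterisation*. The number of examples this takes is also a lower bound on the number of membership queries needed to learn the concept.

Ten Cate, Koudijs and Ozaki [2024], cited below as [CKO], studied the fragments $\mathcal L(\mathbf O)$ of $\mathcal{ALCQI}$ generated by sets of constructors $\mathbf O\supseteq\{\exists,\sqcap\}$. Without an ontology, they determined which of these admit finite characterisations, except for the combination of at-least restrictions ($\geq$) and inverse roles ($-$), with or without $\top$. Each of the two constructors behaves well when added to $\mathcal{EL}$ alone. The following example shows how they interact.

**Example 1.1.** Consider the papers described by
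$$C:=\exists\,\mathrm{author}.\mathrm{Student}\sqcap\exists\,\mathrm{author}.\mathrm{Logician}.$$
Each of them satisfies $D_0:=\exists\,\mathrm{author}.(\mathrm{Student}\sqcap\mathrm{Logician})$ or $D_1:={\geq}2\,\mathrm{author}.\top$, but neither concept follows from $C$. It therefore takes two positive examples to rule out both $C\sqcap D_0$ and $C\sqcap D_1$.

Suppose that such a paper also shares a reference with a $D_0$-paper, and shares a reference with a $D_1$-paper. Since it is itself of one of these two kinds, it satisfies
$$\exists\,\mathrm{cites}.(\exists\,\mathrm{cites}^-.D_0\sqcap\exists\,\mathrm{cites}^-.D_1).$$
Inverse roles thus allow reasoning by cases in a language without disjunction.

This inference pattern appears in a remark in the appendix of [CKO], as an obstacle to one of their proofs. We develop it into a general simulation of disjunction, and show that it limits the results themselves. Our first result concerns the size of characterisations.

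**Theorem 1.1.** *Let $\{\geq,-,\sqcap\}\subseteq\mathbf O\subseteq\{\exists,\geq,-,\sqcap,\top\}$.*

1. *Over a fixed signature, there are $\mathcal L(\mathbf O)$-concepts $C_n$ ($n\geq1$) of size $O(n)$, with all numbers at most $4$, such that every finite characterisation of $C_n$ w.r.t. $\mathcal L(\mathbf O)$ has at least $2^{2^n}$ positive and at least $2^{2^n}$ negative examples.*
2. *Over any finite non-empty signature $\Sigma$, every $\mathcal L(\mathbf O)$-concept $C$ has a finite characterisation w.r.t. $\mathcal L(\mathbf O)$ of size $2^{|\Sigma|\cdot 2^{O(|C|^2)}}$.*

*In contrast, every $\mathcal L(\geq,\sqcap,\top)$-concept $C$ has a finite characterisation w.r.t. $\mathcal L(\geq,\sqcap,\top)$ of size $2^{O(|C|)}$.*

Item 2 settles the case left open in [CKO], and item 1 shows that its doubly exponential growth is unavoidable. The last statement closes the gap of one exponential between their upper and lower bounds for $\mathcal L(\geq,\sqcap,\top)$.

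Their construction for $\mathcal L(\geq,\sqcap,\top)$ rests on two polynomial-time algorithms. The first decides subsumption.

**Theorem 1.2.** *For $\mathbf O$ as in Theorem 1.1, subsumption between $\mathcal L(\mathbf O)$-concepts is PSpace-complete. Hardness holds without an ontology, over a fixed signature, and with all numbers at most $2$.*

The second computes a *frontier*, that is, a finite and complete set of least strict generalisations of a concept.

**Theorem 1.3.** *For $\mathbf O$ as in Theorem 1.1, there is an $\mathcal L(\mathbf O)$-concept that has no frontier w.r.t. $\mathcal L(\mathbf O)$. It has role depth $3$, and apart from one occurrence of ${\geq}2$ all its restrictions are existential.*

| | $\mathcal L(\exists,-,\sqcap,\top)$ | $\mathcal L(\geq,\sqcap,\top)$ | $\mathcal L(\geq,-,\sqcap,\top)$ |
|---|---|---|---|
| Positive examples | one | exponentially many (**upper bound**) | **doubly exponentially many** |
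| Negative examples | polynomially many | polynomially many | **doubly exponentially many** |
| Subsumption | in P | in P | **PSpace-complete** |
| Frontiers | polynomial | polynomial | **need not exist** |

*Table 1: Worst-case behaviour without an ontology. Bold entries are proved here.*

**Outline.** Section 2 fixes notation. Section 3 gives the upper and lower bounds on characterisations, and Section 4 treats subsumption and frontiers. Section 5 discusses consequences and open questions. Full proofs are in the appendix.

**Related Work.** Finite characterisations are the teaching sets of Goldman and Kearns [1995]. Polynomial characterisations and frontiers for $\mathcal{ELI}=\mathcal L(\exists,-,\sqcap,\top)$ are due to ten Cate and Dalmau [2022]. Non-elementary lower bounds are known for modal formulas with box, diamond, conjunction and disjunction [ten Cate and Koudijs, 2024] and for certain $\mathcal{EL}$ ontologies [Funk, Hosemann and Lutz, 2026]. The result closest to Theorem 1.1 is [CKO, Thm. 3.14]. Its proof gives $\mathcal L(\geq,\sqcap)$-concepts of size $O(n^2)$ that need $2^n$ positive examples.

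The case distinction in the first half of Example 1.1 was used by Baader, Brandt and Lutz [2005] to prove hardness of subsumption under general TBoxes. Haase and Lutz [2008] study extensions of $\mathcal{EL}$ under restricted TBoxes. We know of no earlier hardness result for our language without a TBox. Our simulation of disjunction is similar in spirit to the elimination of unions from tree pattern containment by Miklau and Suciu [2004]. The encoding of quantified Boolean formulas by trees follows Ladner [1977].

Funk, Jung and Lutz [2022] showed that $\mathcal{ELI}$ queries can lack frontiers under ontologies with functional roles. Theorem 1.3 uses no ontology. One of its ingredients is the observation of Jung, Lutz and Wolter [2020] that two $\mathcal{ELI}$-concepts need not have a least common subsumer.

## 2 Basic Definitions and Framework

**Concept Languages.** A *signature* $\Sigma$ is a finite set of concept names and role names. A *role* is a role name $R$ or its inverse $R^-$, and $\overline S$ denotes the inverse of a role $S$. The concepts of $\mathcal L(\geq,-,\sqcap,\top)$ are given by
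$$C,D::=A\mid\top\mid C\sqcap D\mid{\geq}k\,S.C\qquad(k\geq1).$$
Concepts of the last form are *restrictions*, and $\exists S.C$ abbreviates ${\geq}1\,S.C$. The language $\mathcal L(\mathbf O)$ uses only the constructors in $\mathbf O$. Except in Corollary 4.2, "concept" refers to the grammar above, and $\sqcup$ is used only to state facts about concepts.

Every concept is a conjunction of concept names and restrictions, called its *conjuncts*, with $\top$ as the empty conjunction. We write $|C|$ for the length of $C$ with numbers in binary, $\mathsf{dp}(C)$ for its role depth, and $\mathsf{nr}(C)$ for its largest number.

**Semantics.** Interpretations are as usual. If $(d,e)\in S^{\mathcal I}$, then $e$ is an *$S$-successor* of $d$, and $d$ is an *$S$-predecessor* of $e$. An element satisfies ${\geq}k\,S.C$ if at least $k$ of its $S$-successors satisfy $C$. We write $C\sqsubseteq D$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$ for all $\mathcal I$. Two facts follow by induction on concepts.

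- *Monotonicity.* Adding elements, edges or concept names to an interpretation never makes a concept false at an element.
- *Locality.* Whether $d$ satisfies $C$ depends only on the symbols of $C$, and only on the elements reachable from $d$ along the roles used in $C$.

The *tree model* $\mathcal T_C$ is defined recursively. Its root satisfies exactly the concept names that are conjuncts of $C$. For each conjunct ${\geq}k\,S.D$, the root has $S$-edges to the roots of $k$ disjoint copies of $\mathcal T_D$.

**Lemma 2.1.** *Let $C$ be a concept.*

1. *The root of $\mathcal T_C$ satisfies $C$. The tree has height $\mathsf{dp}(C)$ and at most $2^{|C|}$ elements.*
2. *If $d\in C^{\mathcal I}$, there is a homomorphism $\mathcal T_C\to\mathcal I$ sending the root to $d$, such that $d$ satisfies $C$ in the sub-interpretation induced by its image.*
3. *If $C\sqsubseteq D$, then $\mathsf{nr}(D)\leq2^{|C|}$.*

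**Finite Characterisations and Frontiers.** An *example* is a finite pointed interpretation $(\mathcal I,d)$, and its size is $|\Delta^{\mathcal I}|$. A concept *fits* a pair $(E^+,E^-)$ of finite sets of examples if it is true on all of $E^+$ and false on all of $E^-$. The pair is a *finite characterisation* of $C$ w.r.t. $\mathcal L$ if $C$ fits it and every fitting $\mathcal L$-concept over the given signature is equivalent to $C$. Its size is the sum of the sizes of its examples.

Call $D$ *strictly weaker* than $C$ if $C\sqsubseteq D$ and $D\not\sqsubseteq C$. A *frontier* of $C$ w.r.t. $\mathcal L$ is a finite set $\mathcal F$ of strictly weaker $\mathcal L$-concepts such that every strictly weaker $\mathcal L$-concept $D$ has $F\sqsubseteq D$ for some $F\in\mathcal F$.

Our lower bounds use two criteria. The first is the one behind [CKO, Thm. 3.14].

**Lemma 2.2.** *Let $\mathcal L$ be closed under $\sqcap$, let $(E^+,E^-)$ characterise $C\in\mathcal L$ w.r.t. $\mathcal L$, and let $D_1,\dots,D_m\in\mathcal L$.*

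1. *If $C\not\sqsubseteq D_i$ for all $i$, and $C\sqsubseteq D_i\sqcup D_j$ for all $i\neq j$, then $|E^+|\geq m$.*
2. *If every $D_i$ is strictly weaker than $C$, and $D_i\sqcap D_j\sqsubseteq C$ for all $i\neq j$, then $|E^-|\geq m$.*

## 3 The Size of Finite Characterisations

### 3.1 An Exponential Construction for $\mathcal L(\geq,\sqcap,\top)$

The doubly exponential bound of [CKO] comes from taking all small models as positive examples. It is enough to take countermodels of the kind used in the proof of their structural subsumption lemma. In these, all witnesses of one restriction look alike, so only one choice is made per restriction.

**Theorem 3.1.** *Every $\mathcal L(\geq,\sqcap,\top)$-concept $C$ has a finite characterisation w.r.t. $\mathcal L(\geq,\sqcap,\top)$ of size $2^{O(|C|)}$, with at most $2^{|C|}$ positive and $|C|$ negative examples.*

### 3.2 A Doubly Exponential Construction for $\mathcal L(\geq,-,\sqcap,\top)$

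With inverse roles, the small models still serve as positive examples. By Theorem 1.3, the negative examples cannot come from a frontier. We build them directly, in the spirit of the homomorphism duals of Nešetřil and Tardif [2000].

In a tree that falsifies $C$, only boundedly many children of each node count towards a falsified restriction. We use one negative example for each configuration of these children, and add every possible child of the other kind.

**Proposition 3.2.** *Every concept $C$ over $\Sigma\neq\emptyset$ has a set $E^-$ of negative examples, of total size $2^{|\Sigma|\cdot2^{O(|C|^2)}}$, such that every concept $D$ over $\Sigma$ with $\mathsf{nr}(D)\leq2^{|C|}$ and $D\not\sqsubseteq C$ is true on some member of $E^-$.*

**Theorem 3.3.** *Every concept $C$ over $\Sigma\neq\emptyset$ has a finite characterisation w.r.t. $\mathcal L(\geq,-,\sqcap,\top)$ of size $2^{|\Sigma|\cdot2^{O(|C|^2)}}$, with $2^{|\Sigma|\cdot2^{O(|C|)}}$ positive examples.*

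### 3.3 Negative Results

**Simulating Disjunction.** Reserve a role name $U$ and concept names $L_1,L_2$, and call a concept *plain* if it mentions none of them. Define
$$D\vee D':=\exists U.\big(\exists U^-.(L_1\sqcap D)\sqcap\exists U^-.(L_2\sqcap D')\big).$$
We bracket $D_1\vee\dots\vee D_m$ to the right. Its size is linear in the total size of the $D_i$. For a plain concept $H$, let
$$
\begin{aligned}
H^*&:=H\sqcap\exists U.\exists U^-.(L_1\sqcap L_2\sqcap H),\\
G_H&:=L_1\sqcap L_2\sqcap\exists U.\exists U^-.(L_1\sqcap H^*)\sqcap\exists U.\exists U^-.(L_2\sqcap H^*).
\end{aligned}
$$

**Lemma 3.4.** *Let $C,H,D_1,\dots,D_m$ be plain, with $m\geq1$ and $H\sqsubseteq D_i$ for all $i$. Then:*

1. *$G_H\sqcap D_i\sqsubseteq D_1\vee\dots\vee D_m$ for all $i$.*
2. *$C\sqcap G_H\sqsubseteq D_1\vee\dots\vee D_m$ if and only if $C\sqsubseteq D_1\sqcup\dots\sqcup D_m$.*

The concept $G_H$ does not depend on the $D_i$. One gadget of size $O(|H|)$ therefore serves for all disjunctions of plain consequences of $H$, however long they are.

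**Positive Examples.** We encode a bit by the case distinction of Example 1.1:
$$
\begin{gathered}
\mathsf{Bit}:=\exists V.(A\sqcap B)\sqcap\exists V.(A'\sqcap B),\\
\mathsf{Val}_0:=\exists V.(A\sqcap A'\sqcap B),\qquad \mathsf{Val}_1:={\geq}2\,V.B.
\end{gathered}
$$
Then $\mathsf{Bit}\sqsubseteq\mathsf{Val}_0\sqcup\mathsf{Val}_1$. We *give value $0$* to an element without $V$-successors by attaching one fresh $V$-successor labelled $A,A',B$. We *give it value $1$* by attaching two, labelled $A,B$ and $A',B$. An element given value $b$ satisfies $\mathsf{Bit}$ and $\mathsf{Val}_b$, but not $\mathsf{Val}_{1-b}$.

Let $\mathbf q=Q_1x_1\cdots Q_\ell x_\ell$ be a quantifier prefix. Put $k_i=2$ if $Q_i=\forall$, and $k_i=1$ otherwise. With $Y:=\mathsf{Bit}\sqcap\mathsf{Val}_0\sqcap\mathsf{Val}_1$, define two concepts with $\ell$ levels each:
$$
\begin{aligned}
\mathsf{Tree}_{\mathbf q}&:={\geq}k_1R.(\mathsf{Bit}\sqcap{\geq}k_2R.(\mathsf{Bit}\sqcap\cdots{\geq}k_\ell R.\mathsf{Bit})),\\
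H_\ell&:={\geq}2\,R.(Y\sqcap{\geq}2\,R.(Y\sqcap\cdots{\geq}2\,R.Y)).
\end{aligned}
$$
By a *CNF* we mean a non-empty set $\varphi$ of non-tautological clauses over $x_1,\dots,x_\ell$. Let $\mathcal D_\varphi$ consist of the following concepts.

- For each $i$ with $k_i=2$ and each $b\in\{0,1\}$, the concept $\mathsf{Twin}_{i,b}:=[\exists R.]^{i-1}\,{\geq}2\,R.\mathsf{Val}_b$, where $[\exists R.]^{j}$ stands for $j$ nested existential restrictions.
- For each $c\in\varphi$, the concept $\mathsf{Path}_c:=\exists R.(X_1\sqcap\exists R.(X_2\sqcap\cdots\exists R.X_\ell))$. Here $X_i$ is $\mathsf{Val}_0$ if $x_i\in c$, is $\mathsf{Val}_1$ if $\neg x_i\in c$, and is $\mathsf{Bit}$ otherwise.

These describe the two ways in which a tree of bits can fail to be a winning strategy: two siblings have the same value, or a branch falsifies a clause. All of them are plain consequences of $H_\ell$.

**Lemma 3.5.** *The formula $\mathbf q\,\varphi$ is true if and only if $\mathsf{Tree}_{\mathbf q}\not\sqsubseteq\bigsqcup\mathcal D_\varphi$.*

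Let $C_{\mathbf q}:=\mathsf{Tree}_{\mathbf q}\sqcap G_{H_\ell}$, which has size $O(\ell)$. Let $D_\varphi$ be obtained by joining the members of $\mathcal D_\varphi$ with $\vee$, in any order. Lemmas 3.4 and 3.5 give
$$\mathbf q\,\varphi\text{ is true}\iff C_{\mathbf q}\not\sqsubseteq D_\varphi.\tag{1}$$
Since $C_{\mathbf q}$ does not depend on $\varphi$, its positive examples must refute $D_\varphi$ for all true formulas $\mathbf q\,\varphi$ at once. This takes one example for each Skolem function.

**Theorem 3.6.** *For $\mathbf q=\forall x_1\cdots\forall x_n\exists x_{n+1}$, every finite characterisation of $C_{\mathbf q}$ w.r.t. $\mathcal L(\geq,-,\sqcap)$ has at least $2^{2^n}$ positive examples.*

**Negative Examples.** Here we use a different construction, with a single role name. Let $\mathsf{Wide}:=\exists R^-.({\geq}4\,R.B)$ and
$$K_0:=B\sqcap A_1\sqcap\dots\sqcap A_5,\qquad K_{n+1}:=B\sqcap\exists R.(K_n\sqcap\mathsf{Wide}).$$
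Let $\mathcal X_0$ consist of the five concepts obtained from $K_0$ by deleting one $A_i$. Let $\mathcal X_{n+1}$ contain, for each two-element subset $\{X,Y\}$ of $\mathcal X_n$, one concept
$$[X,Y]:=B\sqcap\exists R.K_n\sqcap\exists R.(X\sqcap\mathsf{Wide})\sqcap\exists R.(Y\sqcap\mathsf{Wide}).$$
An element that satisfies $[X,Y]$ but not $K_{n+1}$ has at most three $R$-successors in $B$. A fourth would make its $K_n$-successor satisfy $\mathsf{Wide}$. So a negative example has room for only one pair $\{X,Y\}$, and the number of examples is roughly squared at each level.

**Lemma 3.7.** *Every member of $\mathcal X_n$ is strictly weaker than $K_n$, and $X\sqcap Y\sqsubseteq K_n$ for all distinct $X,Y\in\mathcal X_n$.*

**Theorem 3.8.** *Every finite characterisation of $K_n$ w.r.t. $\mathcal L(\geq,-,\sqcap)$ has at least $2^{2^n}$ negative examples.*

## 4 Subsumption and Frontiers

### 4.1 Subsumption in $\mathcal L(\geq,-,\sqcap)$ Is PSpace-Hard

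Truth of prenex quantified Boolean formulas with a CNF matrix is PSpace-complete [Stockmeyer and Meyer, 1973]. Both concepts in (1) are computable in polynomial time, and PSpace is closed under complement. This proves the following.

**Theorem 4.1.** *Subsumption in $\mathcal L(\geq,-,\sqcap)$ is PSpace-hard, already with three role names, five concept names and numbers at most $2$.*

Together with known results, this identifies all tractable languages in the range studied in [CKO].

**Corollary 4.2.** *Let $\{\exists,\sqcap\}\subseteq\mathbf O\subseteq\{\forall,\exists,\geq,-,\sqcap,\sqcup,\top,\bot,\neg\}$ and assume $\mathrm P\neq\mathrm{NP}$. Subsumption in $\mathcal L(\mathbf O)$ without an ontology is in $\mathrm P$ if and only if $\mathbf O\subseteq\{\exists,-,\sqcap,\top,\bot\}$ or $\mathbf O\subseteq\{\exists,\geq,\sqcap,\top,\bot\}$.*

### 4.2 A Concept without a Frontier

Following the idea of Jung, Lutz and Wolter [2020], take
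$$M_0:=A\sqcap\exists R.(A\sqcap B\sqcap\exists R^-.B),\qquad M_1:=A\sqcap B\sqcap\exists R.A\sqcap\exists R.B.$$
Both concepts imply all the zigzags
$$Z_0:=A,\qquad Z_{n+1}:=A\sqcap\exists R.\big(A\sqcap\exists R^-.(B\sqcap\exists R.(B\sqcap\exists R^-.Z_n))\big),$$
but no single common consequence of theirs does. We place $M_0$ and $M_1$ on the two sides of a case distinction:
$$C^\circ:=\mathsf{Bit}\sqcap\exists U.(M_0\sqcap\exists U^-.\mathsf{Val}_0)\sqcap\exists U.(M_1\sqcap\exists U^-.\mathsf{Val}_1).$$
Reasoning by cases, $C^\circ$ implies each of the concepts
$$W_n:=\exists U.(Z_n\sqcap\exists U^-.\mathsf{Val}_0\sqcap\exists U^-.\mathsf{Val}_1).$$
A generalisation that gives up one conjunct of $\mathsf{Bit}$ loses the case distinction. It can retain any finite number of the $W_n$, but it cannot retain infinitely many.

**Theorem 4.3.** *The concept $C^\circ$ has no frontier w.r.t. $\mathcal L(\geq,-,\sqcap)$, and none w.r.t. $\mathcal L(\geq,-,\sqcap,\top)$.*

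## 5 Summary and Discussion

When inverse roles are added to $\mathcal L(\geq,\sqcap,\top)$, finite characterisations still exist, but their worst-case size rises from singly to doubly exponential. The number of negative examples rises from linear to doubly exponential. Subsumption becomes as hard as in full $\mathcal{ALCQI}$, and frontiers can fail to exist.

**Repercussions for Exact Learnability.** The answered queries of a deterministic exact learner that uses only membership queries form a finite characterisation of its target. Any such learner for $\mathcal L(\geq,-,\sqcap)$ therefore asks $2^{2^{\Omega(|C|)}}$ queries on some targets $C$, whatever its running time. Theorem 1.3 also shows that the frontier-based upward refinement operator of [CKO] has no counterpart with inverse roles.

**Open Questions.** Over a fixed signature containing our symbols, the worst-case number of positive examples is $2^{2^{\Theta(|C|)}}$. For negative examples, we leave a gap between $2^{2^{\Omega(|C|)}}$ and $2^{2^{O(|C|^2)}}$. We also do not know whether it is decidable if a given $\mathcal L(\geq,-,\sqcap,\top)$-concept has a frontier.

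## A Proofs of Section 2

**Proof of Lemma 2.1.** (1) The first two assertions follow by induction, using monotonicity. The size bound follows by induction from $|\mathcal T_{C\sqcap D}|\leq|\mathcal T_C|+|\mathcal T_D|$ and $|\mathcal T_{\geq kS.D}|\leq(k+1)|\mathcal T_D|$, since $k+1\leq2^b$ when $k$ has $b$ bits.

(2) Use induction on role depth. For each conjunct ${\geq}k\,S.D$, choose $k$ distinct witnesses at $d$, and map the $k$ copies of $\mathcal T_D$ to them by the induction hypothesis. By monotonicity, the witnesses satisfy $D$ in the sub-interpretation induced by the whole image.

(3) The concept $D$ holds at the root of $\mathcal T_C$, so each of its subconcepts holds somewhere in $\mathcal T_C$. Hence no number in $D$ exceeds $|\mathcal T_C|$. ∎

**Proof of Lemma 2.2.** (1) The concept $C\sqcap D_i$ is false on $E^-$ and not equivalent to $C$. So $D_i$ is false on some member of $E^+$. No member of $E^+$ falsifies two of the $D_i$.

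(2) The concept $D_i$ is true on $E^+$ and not equivalent to $C$. So it is true on some member of $E^-$. No member of $E^-$ satisfies two of the $D_i$. ∎

## B Proofs of Section 3

### B.1 Upper Bounds

Fix a concept $C$ over $\Sigma$, and put $n=|C|$ and $\kappa=2^n$. The numbers occurring in $C$ sum to at most $\kappa$.

Let $\Omega$ be the interpretation with domain $\{1,\dots,\kappa\}$ in which every concept name of $\Sigma$ holds everywhere and every role name of $\Sigma$ is the full relation. Its elements satisfy every concept $D$ over $\Sigma$ with $\mathsf{nr}(D)\leq\kappa$. By monotonicity, they also do so in every extension of $\Omega$.

**Proof of Theorem 3.1.** In this proof, all concepts are free of inverse roles.

*Positive examples.* We define a set $\mathcal P(X)$ of examples for each subconcept $X$ of $C$, by recursion on role depth. Let ${\geq}k_iR_i.X_i$, for $1\leq i\leq m$, be the restrictions among the conjuncts of $X$. A member of $\mathcal P(X)$ has a root that satisfies exactly the concept names that are conjuncts of $X$. One copy of $\Omega$ is reserved for this root. For each $i$, we make one of two choices:

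- **(a)** pick a member of $\mathcal P(X_i)$, and add $R_i$-edges from the root to the roots of $k_i$ disjoint copies of it;
- **(b)** add $R_i$-edges from the root to the elements $1,\dots,k_i$ of its copy of $\Omega$.

The root always satisfies $X$. By induction,
$$|\mathcal P(X)|\leq\prod_i(|\mathcal P(X_i)|+1)\leq\prod_i2^{|X_i|+1}\leq2^{|X|}.$$
Each member consists of a subtree of $\mathcal T_X$ with one copy of $\Omega$ per node, so it has at most $\kappa(\kappa+1)$ elements.

We claim that if $X\not\sqsubseteq D$, then $D$ is false on some member of $\mathcal P(X)$. Use induction on $\mathsf{dp}(X)$, and take a conjunct of $D$ that does not follow from $X$. If it is a concept name, it is false on all members.

Otherwise it has the form ${\geq}l\,R.D'$. For each $i$ with $R_i=R$ and $k_i\geq l$, we have $X_i\not\sqsubseteq D'$. For these $i$, make choice (a) with a member that falsifies $D'$. For all other $i$, make choice (b). As $D'$ has no inverse roles, the attached copies still falsify it. The remaining $R$-successors of the root lie among $1,\dots,l-1$. This proves the claim. Put $E^+=\mathcal P(C)$.

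*Negative examples.* Let $\Phi$ be the set of subconcepts of $C$ that are concept names or restrictions. Extend $\Omega$ to an interpretation $\mathcal J$ by adding elements $(X,j)$ for $X\in\Phi$ and $1\leq j\leq\kappa$.

The element $(X,j)$ satisfies every concept name other than $X$. It has edges to all of $\Omega$ for every role name, with one exception. If $X={\geq}k\,R.X'$, its $R$-successors are $1,\dots,k-1\in\Omega$ and all $(Y,j')$ with $Y$ a conjunct of $X'$. By induction on $X$, the element $(X,j)$ falsifies $X$.

We claim that $(X,j)$ satisfies every $D$ with $\mathsf{nr}(D)\leq\kappa$ and $D\not\sqsubseteq X$. Use induction on $X$. No conjunct of $D$ implies $X$, so the concept names among these conjuncts hold at $(X,j)$. A conjunct ${\geq}l\,R.D'$ is witnessed inside $\Omega$, unless $X={\geq}k\,R.X'$ with $l\geq k$. In that case $D'\not\sqsubseteq X'$, so $D'\not\sqsubseteq Y$ for some conjunct $Y$ of $X'$. By the induction hypothesis, all $\kappa$ elements $(Y,j')$ satisfy $D'$. This proves the claim.

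Put $E^-=\{(\mathcal J,(X,1)):X\text{ is a conjunct of }C\}$. Then $C$ fits $(E^+,E^-)$. If $D$ fits too, the first claim gives $C\sqsubseteq D$. Lemma 2.1(3) gives $\mathsf{nr}(D)\leq\kappa$, and the second claim then gives $D\sqsubseteq C$. The total size is at most $\kappa^2(\kappa+1)+n(n+1)\kappa=2^{O(n)}$. ∎

**Proof of Proposition 3.2.** By a *tree* we mean a possibly infinite rooted interpretation in which each node other than the root is joined to its parent by exactly one edge, and there are no other edges. A child $w$ of $v$ is an *$S$-child* if it is an $S$-successor of $v$. The $S$-successors of $v$ are thus its $S$-children, together with its parent if $v$ is an $\overline S$-child.

Every pointed interpretation $(\mathcal I,d_0)$ agrees on all concepts with the root of a tree, namely its usual unravelling. The nodes are the sequences $d_0S_1d_1\cdots S_md_m$ with $(d_{j-1},d_j)\in S_j^{\mathcal I}$ in which $(S_{j+1},d_{j+1})$ is never $(\overline{S_j},d_{j-1})$. For every role $S$, taking last entries maps the $S$-successors of a node bijectively to those of its last entry.

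*Profiles.* Let $\delta=\mathsf{dp}(C)$. For a node $v$ at depth $i\leq\delta$ in a tree, let $\mathsf{ban}(v)$ be the set of subconcepts of $C$ of role depth at most $\delta-i$ that are false at $v$. We call these *banned* at $v$.

Suppose that ${\geq}k\,S.X$ is banned at $v$. Then $i<\delta$ and $\mathsf{dp}(X)\leq\delta-i-1$. So $X$ is banned at a neighbour of $v$ exactly when it is false there. Consequently:

> (∗) If ${\geq}k\,S.X\in\mathsf{ban}(v)$, then fewer than $k$ $S$-successors $w$ of $v$ have $X\notin\mathsf{ban}(w)$.

For $i<\delta$, call an $S$-child $w$ of $v$ *critical* if there is some ${\geq}k\,S.X\in\mathsf{ban}(v)$ with $X\notin\mathsf{ban}(w)$. Call it *free* otherwise. By (∗), $v$ has at most $\kappa$ critical children, and their roles occur in $C$.

The *profile* of $v$ is the triple $(i,\mathsf{ban}(v),\mu)$. Here $\mu$ is the multiset containing, for each critical child, the pair of its role and its profile. For $i=\delta$, the multiset is empty.

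Let $p_i$ be the number of profiles that occur at depth $i$ in trees. Then $p_\delta\leq2^n$ and $p_i\leq2^n(np_{i+1}+1)^\kappa$. By downward induction, $\log_2p_i\leq n(3\kappa)^{\delta-i}$. Hence every $p_i$ is at most
$$p:=2^{n(3\kappa)^\delta}=2^{2^{O(n^2)}}.$$

*The examples.* Let $\pi$ be the profile of the root of a tree whose root falsifies $C$. We build an interpretation $\mathcal N_\pi$ from the top down, starting with a root that carries $\pi$. A node carrying $\rho=(i,\Gamma,\mu)$ satisfies the concept names in $\Sigma\setminus\Gamma$. If $i<\delta$, it receives two kinds of children:

- **(a)** for each occurrence of a pair $(S,\rho')$ in $\mu$, one $S$-child carrying $\rho'$;
- **(b)** $\kappa$ many $S$-children carrying $\rho'$, for each pair $(S,\rho')$ such that, in some tree, a node with profile $\rho$ has a free $S$-child with profile $\rho'$.

Finally, add a copy of $\Omega$. Join every node at depth $\delta$ to every element of $\Omega$ by all role names, in both directions.

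Let $E^-$ consist of all the $\mathcal N_\pi$, pointed at their roots. There are at most $p$ of them. Each node has at most $\kappa+2|\Sigma|p\kappa$ children, so $|\mathcal N_\pi|\leq(3|\Sigma|p\kappa)^{\delta+1}+\kappa$. This gives the stated size.

*Claim 1. A node $x$ of $\mathcal N_\pi$ that carries $(i,\Gamma,\mu)$ falsifies every $X\in\Gamma$.*

First, some tree has a node $v$ whose profile is the one carried by $x$. If $x$ is an $S'$-child, we can moreover take $v$ to be an $S'$-child whose parent has the profile carried by the parent of $x$. This follows by induction on depth. For kind (a), take the corresponding critical child of any node with the parent's profile. For kind (b), it holds by definition.

Now use induction on $X$, for all $x$ simultaneously. The concept $\top$ is never banned, and banned concept names are false by construction. If $X_1\sqcap X_2\in\Gamma=\mathsf{ban}(v)$, then $X_1$ or $X_2$ is in $\Gamma$, and the induction hypothesis applies.

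Let $X={\geq}k\,S.X'$. Then $i<\delta$, so $x$ has no neighbours in $\Omega$. By the induction hypothesis, $X'$ can hold only at neighbours whose profiles do not ban it. Every $S$-child of kind (b) bans $X'$, by the definition of a free child. The children of kind (a) and the parent of $x$, if any, correspond bijectively to the critical children and the parent of $v$. This correspondence preserves roles and banned sets. By (∗), fewer than $k$ $S$-successors of $x$ satisfy $X'$. This proves Claim 1.

*Claim 2. Let $\mathcal T$ be a tree with root profile $\pi$, and let $\mathsf{nr}(D)\leq\kappa$. If $D$ holds at the root of $\mathcal T$, then it holds at the root of $\mathcal N_\pi$.*

For nodes $v$ of $\mathcal T$ and $x$ of $\mathcal N_\pi$ at depth at most $\delta$, write $v\sim x$ if the paths leading to them from the roots carry the same sequence of roles and profiles. We show by induction on $D$ that if $v\sim x$ and $v$ satisfies $D$, then so does $x$. A concept name that holds at $v$ is not banned there, so it holds at $x$. The cases of $\top$ and $\sqcap$ are immediate.

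Let $D={\geq}k\,S.D'$. At depth $\delta$, the elements of $\Omega$ are witnesses. At smaller depth, choose $k$ distinct witnesses at $v$ and map them as follows:

- the parent of $v$, if chosen, goes to the parent of $x$;
- critical children go to distinct children of kind (a) with the same role and profile;
- free children go to distinct children of kind (b) with the same role and profile, which is possible because $k\leq\kappa$.

This yields $k$ distinct $S$-successors of $x$, each related by $\sim$ to a witness. They satisfy $D'$ by the induction hypothesis. This proves Claim 2.

Each $\pi$ bans $C$, so $E^-$ consists of negative examples by Claim 1. If $D\not\sqsubseteq C$, then the root of some tree satisfies $D$ and falsifies $C$. If also $\mathsf{nr}(D)\leq\kappa$, then $D$ is true on a member of $E^-$ by Claim 2. ∎

**Proof of Theorem 3.3.** As in [CKO], let $E^+$ consist of all positive examples for $C$ with at most $\kappa$ elements, up to isomorphism. There are at most $\kappa^2\,2^{|\Sigma|\kappa^2}$ of them. Take $E^-$ from Proposition 3.2.

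Suppose $D$ fits $(E^+,E^-)$. By Lemma 2.1(2), every pointed model of $C$ contains a copy of a member of $E^+$ at the same point. So $C\sqsubseteq D$ by monotonicity. Lemma 2.1(3) gives $\mathsf{nr}(D)\leq\kappa$, and Proposition 3.2 then gives $D\sqsubseteq C$. ∎

### B.2 Lower Bounds

**Proof of Lemma 3.4.** Put $F_m=D_m$, and $F_j=D_j\vee F_{j+1}$ for $j<m$.

We first show that $H^*\sqsubseteq F_j$ for all $j$. Let $x$ satisfy $H^*$. Then $x$ shares a $U$-successor $z$ with an element $g$ that satisfies $L_1\sqcap L_2\sqcap H$. Both $x$ and $g$ satisfy every $D_i$, and in particular $F_m$. If $g$ satisfies $F_{j+1}$, then $z$ witnesses $F_j$ at both $x$ and $g$. The assertion follows by downward induction.

Now let $d$ satisfy $G_H$. For $a=1,2$, it shares a $U$-successor $y_a$ with an element $f_a$ that satisfies $L_a\sqcap H^*$. For $j<m$ we have two implications.

- If $d$ satisfies $D_j$, then $y_2$ witnesses $F_j$ at $d$. Indeed, $d$ satisfies $L_1\sqcap D_j$, and $f_2$ satisfies $L_2\sqcap F_{j+1}$.
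- If $d$ satisfies $F_{j+1}$, then $y_1$ witnesses $F_j$ at $d$. Indeed, $f_1$ satisfies $L_1\sqcap D_j$, and $d$ satisfies $L_2\sqcap F_{j+1}$.

So if $d$ satisfies $D_i$, it satisfies $F_i,F_{i-1},\dots,F_1$. This proves item 1 and the "if" direction of item 2.

For the converse, let $d$ satisfy $C$ and none of the $D_i$ in some interpretation. As these concepts are plain, we may assume that $U$, $L_1$ and $L_2$ are empty there. Add two disjoint copies of $\mathcal T_{H^*}$. Their roots $f_1,f_2$ are in neither $L_1$ nor $L_2$. Put $d$ into both $L_1$ and $L_2$, and put $f_a$ into $L_a$. Add fresh elements $y_1,y_2$ with $U$-edges $(d,y_a)$ and $(f_a,y_a)$.

Now $d$ satisfies $C\sqcap G_H$, and it still satisfies none of the $D_i$. Its only $U$-successors are $y_1$ and $y_2$. The only $U$-predecessor of $y_1$ in $L_2$ is $d$, and the only $U$-predecessor of $y_2$ in $L_1$ is $d$. Hence, if $d$ satisfies $F_j$ with $j<m$, it satisfies $F_{j+1}$ or $D_j$. By downward induction, $d$ satisfies no $F_j$. ∎

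**Proof of Lemma 3.5.** A *strategy* is a non-empty prefix-closed set $\Theta\subseteq\{0,1\}^{\leq\ell}$ in which every word of length $i-1<\ell$ has exactly $k_i$ one-letter extensions. The formula $\mathbf q\,\varphi$ is true if and only if there is a strategy whose words of length $\ell$ all satisfy $\varphi$.

Given such a strategy, turn it into an interpretation as follows. For each $wb\in\Theta$, add an $R$-edge from $w$ to $wb$, and give $wb$ the value $b$. The empty word then satisfies $\mathsf{Tree}_{\mathbf q}$. It satisfies no $\mathsf{Twin}_{i,b}$, because siblings have different values. It satisfies no $\mathsf{Path}_c$, because no branch falsifies $c$.

Conversely, let $d$ satisfy $\mathsf{Tree}_{\mathbf q}$ and no member of $\mathcal D_\varphi$. Let $T_i$ be the subconcept of $\mathsf{Tree}_{\mathbf q}$ that begins with its $i$-th $R$-restriction. We construct a strategy $\Theta$ and a map $h$ from $\Theta$ to the domain, level by level. We start with $h(\varepsilon)=d$, and maintain that $h(w)$ satisfies $T_{|w|+1}$ whenever $|w|<\ell$.

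For $w$ of length $i-1$, choose $k_i$ distinct witnesses of $T_i$ at $h(w)$. Each satisfies $\mathsf{Bit}$, so for each we can choose some $b$ such that it satisfies $\mathsf{Val}_b$. If $k_i=2$, the two chosen bits differ, since otherwise $d$ would satisfy some $\mathsf{Twin}_{i,b}$. Add each resulting word $wb$ to $\Theta$, and let $h(wb)$ be the corresponding witness.

If a word of length $\ell$ in $\Theta$ falsified a clause $c\in\varphi$, the image of its branch would witness $\mathsf{Path}_c$ at $d$. Hence $\mathbf q\,\varphi$ is true. ∎

**Proof of Theorem 3.6.** For $f:\{0,1\}^n\to\{0,1\}$, let $\varphi_f$ contain, for each $a\in\{0,1\}^n$, the clause falsified exactly by $(a,1-f(a))$. This CNF expresses $x_{n+1}=f(x_1,\dots,x_n)$. So $\mathbf q\,\varphi_f$ is true, and $C_{\mathbf q}\not\sqsubseteq D_{\varphi_f}$ by (1).

If $f\neq g$, then $\mathbf q\,(\varphi_f\cup\varphi_g)$ is false. By Lemma 3.5, every instance of $\mathsf{Tree}_{\mathbf q}$ satisfies a member of
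$$\mathcal D_{\varphi_f\cup\varphi_g}=\mathcal D_{\varphi_f}\cup\mathcal D_{\varphi_g}.$$
Lemma 3.4(1) now gives $C_{\mathbf q}\sqsubseteq D_{\varphi_f}\sqcup D_{\varphi_g}$. Apply Lemma 2.2(1) to the $2^{2^n}$ concepts $D_{\varphi_f}$. ∎

**Proof of Lemma 3.7.** We prove three statements by induction on $n$.

- **(i)** $K_n\sqsubseteq X\sqsubseteq B$ for all $X\in\mathcal X_n$.
- **(ii)** $X\sqcap Y\sqsubseteq K_n$ for all distinct $X,Y\in\mathcal X_n$.
- **(iii)** Each $X\in\mathcal X_n$ has a pointed model $(\mathcal I_X,e_X)$ in which $e_X$ falsifies $K_n$ and has no $R$-predecessor.

All three are clear for $n=0$. Assume them for $n$.

For (i), a witness of $\exists R.(K_n\sqcap\mathsf{Wide})$ witnesses all three restrictions of $[X,Y]$.

For (ii), suppose $d$ satisfies two distinct members of $\mathcal X_{n+1}$ but not $K_{n+1}$. Then there are three distinct concepts $X_1,X_2,X_3\in\mathcal X_n$ such that, for each $j$, some $R$-successor $e_j$ of $d$ satisfies $X_j\sqcap\mathsf{Wide}$. There is also an $R$-successor $e$ of $d$ that satisfies $K_n$.

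Since $d$ is in $B$ and falsifies $K_{n+1}$, no $e_j$ satisfies $K_n$. So the $e_j$ differ from $e$, and by (ii) for $n$ they differ from one another. All four elements are in $B$. Thus $d$ satisfies ${\geq}4\,R.B$, and $e$ satisfies $K_n\sqcap\mathsf{Wide}$. Then $d$ satisfies $K_{n+1}$, a contradiction.

For (iii), consider $[X,Y]$. Take the disjoint union of $\mathcal I_X$, $\mathcal I_Y$ and $\mathcal T_{K_n}$. Let $e$ be the root of $\mathcal T_{K_n}$, which has no $R$-predecessor. Add an element $d$ in $B$ with $R$-edges to $e$, $e_X$ and $e_Y$. Add another element with $R$-edges to $e_X$, $e_Y$ and two fresh elements of $B$.

Then $e_X$ and $e_Y$ satisfy $\mathsf{Wide}$, so $d$ satisfies $[X,Y]$ by monotonicity. Also, $d$ has no $R$-predecessor. It remains to check that no $R$-successor of $d$ satisfies $K_n\sqcap\mathsf{Wide}$.

The only $R$-predecessor of $e$ is $d$, which has three $R$-successors. So $e$ falsifies $\mathsf{Wide}$.

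The elements of $\mathcal I_X$ have kept their concept names and $R$-successors, and all except $e_X$ have kept their $R$-predecessors. So the truth value of $\mathsf{Wide}$ is unchanged on $\Delta^{\mathcal I_X}\setminus\{e_X\}$. This set contains every $R$-successor of every element of $\mathcal I_X$. By induction on $j$, the truth value of $K_j$ is therefore unchanged on all of $\Delta^{\mathcal I_X}$. So $e_X$ still falsifies $K_n$, and the same argument applies to $e_Y$. ∎

**Proof of Theorem 3.8.** Put $m_n=(|\mathcal X_n|-1)/2$. Then $m_0=2$ and
$$|\mathcal X_{n+1}|=\binom{|\mathcal X_n|}{2}=2m_n^2+m_n.$$
Inductively, $m_{n+1}\geq m_n^2$, so $|\mathcal X_n|\geq m_n\geq2^{2^n}$. Apply Lemmas 3.7 and 2.2(2). ∎

## C Proofs of Section 4

**Proof of Corollary 4.2.** In the two listed languages, a concept is unsatisfiable exactly when it contains $\bot$. So it suffices to treat concepts without $\bot$. Subsumption in $\mathcal L(\geq,\sqcap,\top)$ is in P by [CKO, Thm. 3.4]. Concepts of $\mathcal L(\exists,-,\sqcap,\top)$ are preserved by homomorphisms. For them, $C\sqsubseteq D$ holds exactly when $D$ is true at the root of $\mathcal T_C$, which has linear size.

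Every other $\mathbf O$ contains $\forall$, $\sqcup$, $\neg$, or both $\geq$ and $-$. The last case is covered by Theorem 4.1. Subsumption in $\mathcal L(\forall,\exists,\sqcap)$ is NP-hard by [CKO, Prop. 3.16], which builds on Donini et al. [1992].

With $\sqcup$ or $\neg$, subsumption is coNP-hard. Indeed, a DNF is valid exactly when the conjunction of all $A_i\sqcup A_i'$ is subsumed by the translation of the DNF that replaces $x_i$ by $A_i$ and $\neg x_i$ by $A_i'$. ∎

**Proof of Theorem 4.3.** We first check that $M_0\sqsubseteq Z_n$ and $M_1\sqsubseteq Z_n$ for all $n$. An instance $x$ of $M_0$ has an $R$-successor $y$ in $A\sqcap B$, which has an $R$-predecessor $z$ in $B$. Repeating the closed walk $x,y,z,y,x$ witnesses $Z_n$. An instance $x$ of $M_1$ has $R$-successors $y$ in $A$ and $z$ in $B$, and we repeat $x,y,x,z,x$.

An instance of $C^\circ$ satisfies some $\mathsf{Val}_b$. Its witness for $\exists U.(M_{1-b}\sqcap\exists U^-.\mathsf{Val}_{1-b})$ then witnesses $W_n$. So $C^\circ\sqsubseteq W_n$.

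Let $C'$ be $C^\circ$ without the conjunct $\exists V.(A\sqcap B)$. The root of $\mathcal T_{C'\sqcap W_n}$ has no $V$-successor in $A$. Hence $C'\sqcap W_n$ is strictly weaker than $C^\circ$ for every $n$. None of these concepts uses $\top$.

Suppose that $C^\circ$ has a frontier in either language. Then some member $F$ satisfies $F\sqsubseteq C'\sqcap W_n$ for infinitely many $n$. Fix such an $n$ with $4n>\mathsf{dp}(F)$. Since $F\sqsubseteq C'$ and $F\not\sqsubseteq C^\circ$, we have
$$F\not\sqsubseteq\exists V.(A\sqcap B).\tag{2}$$
We obtain a contradiction by constructing an instance of $F$ that falsifies $W_n$.

The root of the tree model of
$$\mathsf{Val}_0\sqcap\exists U.(M_0\sqcap M_1\sqcap\exists U^-.\mathsf{Val}_0\sqcap\exists U^-.\mathsf{Val}_1)$$
satisfies $C^\circ$, and hence $F$. This root has no concept names, and its only neighbours are one $V$-successor and one $U$-successor. So every conjunct of $F$ has the form $\exists V.X$ or $\exists U.X$.

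*Claim. For each conjunct $\exists U.X$ of $F$, there is a pointed model $(\mathcal J_X,e_X)$ of $X$ that falsifies at least one of $Z_n$, $\exists U^-.\mathsf{Val}_0$ and $\exists U^-.\mathsf{Val}_1$.*

Take the tree model of $\exists U.(M_0\sqcap\exists U^-.\mathsf{Val}_0)\sqcap\exists U.(M_1\sqcap\exists U^-.\mathsf{Val}_1)$, and let $y_0,y_1$ be the corresponding children of its root. The component of $y_a$ under $R$-edges is a copy of $\mathcal T_{M_a}$.

Let $\mathcal I_b$ be obtained by giving the root the value $b$. The root then satisfies $C^\circ$, and hence $F$. So in each of $\mathcal I_0$ and $\mathcal I_1$, the concept $X$ holds at $y_0$ or at $y_1$.

In $\mathcal I_b$, the element $y_b$ has two $U$-predecessors: the root of $\mathcal I_b$ and the root of a copy of $\mathcal T_{\mathsf{Val}_b}$. Neither satisfies $\mathsf{Val}_{1-b}$. So if $X$ holds at $y_b$ in $\mathcal I_b$ for some $b$, we can take $(\mathcal I_b,y_b)$.

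Otherwise, $X$ holds at $y_0$ in $\mathcal I_1$ and at $y_1$ in $\mathcal I_0$. By Lemma 2.1(2), there are homomorphisms $h_a:\mathcal T_X\to\mathcal I_{1-a}$ sending the root to $y_a$, for $a=0,1$. We show that the root of $\mathcal T_X$ falsifies $Z_n$.

If not, there is a walk $v_0,\dots,v_{4n}$ from the root in which $R$-edges lead from even positions to the adjacent odd positions, and the labels follow the pattern $A,A,B,B,A,A,B,B,\dots$. The map $h_a$ sends this walk into the copy of $\mathcal T_{M_a}$. Suppose that $v_j=v_{j+2}$ for some $j$. This element is then in $A\sqcap B$.

- If $j$ is even, it has an outgoing $R$-edge. No element of $\mathcal T_{M_0}$ in $A\sqcap B$ has one, which contradicts the existence of $h_0$.
- If $j$ is odd, it has an incoming $R$-edge. No element of $\mathcal T_{M_1}$ in $A\sqcap B$ has one, which contradicts the existence of $h_1$.

So the walk never backtracks. As $\mathcal T_X$ is a tree, $v_{4n}$ has depth $4n>\mathsf{dp}(X)$, contrary to Lemma 2.1(1). This proves the claim.

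Next, consider the concepts $X$ for which $\exists V.X$ is a conjunct of $F$. Let $X_1$ be the conjunction of those that have $B$ as a conjunct, and let $X_2$ be the conjunction of the rest. By (2), no such $X$ has both $A$ and $B$ as conjuncts. So the root of $\mathcal T_{X_1}$ is not in $A$, and the root of $\mathcal T_{X_2}$ is not in $B$.

Take the disjoint union of $\mathcal T_{X_1}$, $\mathcal T_{X_2}$ and all the $\mathcal J_X$. Add a fresh element $d$, with $V$-edges to the roots of $\mathcal T_{X_1}$ and $\mathcal T_{X_2}$, and with $U$-edges to all the $e_X$. By monotonicity, $d$ satisfies $F$.

The element $d$ has no $V$-successor in $A\sqcap B$ and at most one in $B$. So it satisfies neither $\mathsf{Val}_0$ nor $\mathsf{Val}_1$. The concepts $Z_n$, $\mathsf{Val}_0$ and $\mathsf{Val}_1$ do not mention $U$, so their truth values inside each $\mathcal J_X$ are unchanged. The only new $U$-predecessor of $e_X$ is $d$. Thus every $e_X$ still falsifies one of the three concepts in the claim, and $d$ falsifies $W_n$. This contradicts $F\sqsubseteq W_n$. ∎

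## D Proofs of Main Theorems

Our lower bounds use only concepts without $\top$, and our upper bounds allow $\top$. Since $\exists$ abbreviates ${\geq}1$, both apply to every $\mathbf O$ in the stated range.

**Proof of Theorem 1.1.** Item 2 is Theorem 3.3, and the final statement is Theorem 3.1.

For item 1, take $\mathbf q$ as in Theorem 3.6. Rename the symbols of $K_n$ and $\mathcal X_n$ apart from those of $C_{\mathbf q}$, and put $C_n:=C_{\mathbf q}\sqcap K_n$. This concept has size $O(n)$, a fixed signature, and numbers at most $4$.

Two pointed interpretations over disjoint signatures can be glued at their points. By locality, the glued point satisfies the same concepts over either signature as before. Hence $C_n\not\sqsubseteq D_{\varphi_f}$ for every $f$, and $C_{\mathbf q}\sqcap X\not\sqsubseteq C_n$ for every $X\in\mathcal X_n$. The subsumptions required by Lemma 2.2 carry over from the proof of Theorem 3.6 and from Lemma 3.7. Apply Lemma 2.2(1) to the concepts $D_{\varphi_f}$, and Lemma 2.2(2) to the concepts $C_{\mathbf q}\sqcap X$. ∎

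**Proof of Theorem 1.2.** Hardness is Theorem 4.1. Satisfiability of $\mathcal{ALCQI}$-concepts without an ontology is in PSpace, even with numbers in binary [Tobies, 2001]. Applying this to $C\sqcap\neg D$ gives the upper bound. ∎

**Proof of Theorem 1.3.** Apply Theorem 4.3. The concept $C^\circ$ has role depth $3$, and its only non-existential restriction is its one occurrence of $\mathsf{Val}_1$. ∎
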